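# Sharp existence threshold for rank-one logistic and probit maximum likelihood, and comparison with SVD

Claude

*Autonomous unpublished manuscript*

## 1 Threshold for the rank-one binary likelihood

We want to know when maximum likelihood recovers a rank-one signal from binary labels. Let $\xi\in\mathbb R^n$ and $\eta\in\mathbb R^p$ be independent standard Gaussian vectors. Given them, we observe independent labels $Y_{ij}\in\{\pm1\}$ with

$$P(Y_{ij}=1)=F(\theta^*_{ij}),\qquad \Theta^*=\frac{\lambda}{\sqrt{np}}\,\xi\eta^T .$$

The link is either the logit $F(x)=1/(1+e^{-2x})$ or the probit $F(x)=\Phi(\sqrt{\pi/2}\,x)$. Both are scaled to have Fisher information one at zero. The log-likelihood ratio against $\Theta=0$ and its supremum are

$$L(u,v)=\sum_{i,j}\log 2F(Y_{ij}u_iv_j),\qquad L^*=\sup_{u,v}L(u,v).$$

Lee's note [12] studies an approximate SVD and a block-wise maximization of a low-rank ordinal likelihood. It leaves the convergence and initialization of the latter open. Our model is the two-level, order-two, rank-one case. We show that the global maximizer can fail to exist, and that near-maximizers can be uninformative, at signal strengths where the SVD succeeds.

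Fix $\gamma\in(0,1)$. **Throughout, $n\to\infty$, $n^\gamma\le p\le n/\gamma$ and $0\le\lambda^2\le n/\gamma$.** Positive constants $C,c_0,c_1,\dots$ may depend on $\gamma$. Put

$$c=2\log2,\qquad q=\frac{\lambda^4-np}{\lambda^4+\lambda^2p},\qquad 
s^2=\begin{cases}n+p+\lambda^2+np/\lambda^2,&\lambda^4\ge np,\\(\sqrt n+\sqrt p)^2,&\lambda^4<np.\end{cases}$$

Let $\lambda_c^2$ be the larger root of

$$x+\frac{np}{x}=(4\log2-1)(n+p).\tag{1}$$

**Theorem 1.** *In the model above, the following hold.*

*(a) $L^*=\max\{c(n+p),\,s^2/2\}+o_P(n)$.*

*(b) Suppose $\lambda\le(1-\gamma)\lambda_c$. With probability tending to one, the maximum likelihood estimator does not exist, and all $u$ and $v\ne0$ satisfy*

$$1-\frac{\|v\|_\infty^2}{\|v\|^2}\le C\,\frac{L^*-L(u,v)}{n}+Cp^{-1/25}.\tag{2}$$

*In particular, if $L(\hat u,\hat v)\ge L^*-o(n)$, then $\hat v$ concentrates on one coordinate and $\cos^2(\hat v,\eta)\to0$ in probability.*

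*(c) Suppose $\lambda\ge(1+\gamma)\lambda_c$. With probability tending to one, the maximum likelihood estimator exists. For each $\zeta>0$ there is $c_0>0$ such that, with probability tending to one, every pair with $L(u,v)\ge L^*-c_0n$ has $|\cos^2(v,\eta)-q|\le\zeta$.*

When $p\asymp n$, transposition gives the corresponding statements for $u$.

The threshold $\lambda_c$ lies strictly above the spectral threshold $\lambda^4=np$ of [1, 2].

- For $n=p$, the SVD is informative once $\lambda^2/n>1$. Maximum likelihood needs $\lambda^2/n>3.236\ldots$, where its squared cosine jumps from $0$ to about $0.69$.
- For $n=d^2$ and $p=d$, the SVD estimates $\eta$ consistently once $\lambda\gg d^{3/4}$. Maximum likelihood needs $\lambda/d>1.331\ldots$. A large entrywise bound on the parameter does not remove this polynomial gap (Corollary 2).

Candès and Sur [3] found the existence threshold for logistic regression, where the likelihood is concave and the design is given. Haberman [11] treated the additive Rasch model. Inconsistency for fixed $p$ is the incidental parameter problem [16], and divergence of logistic PCA is familiar in practice [8]. The bounds for low-rank binary and ordinal likelihoods in [6, 7, 13] assume bounded parameters and do not locate a threshold. The closest exact results [10, 14] show that the problem is equivalent to a Gaussian one when the fitted factors have bounded coordinates on the scale of the truth. Theorem 1 shows where this equivalence fails without that restriction. We know of no earlier sharp existence threshold for a bilinear likelihood.

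## 2 Sharp bound for a single row

For fixed $v$, each row is a one-parameter regression with design $v$. With a flat design, a row of pure noise gains $1/2$ on average, as Wilks' theorem predicts. If $|v_1|\gg|v_2|\gg\cdots$, the row can fit its initial run of agreeing labels perfectly. That run has mean length $2$, so the gain is $2\log 2$. We first show that no design does better, even with the help of a Gaussian coordinate that is itself worth $2\log2$.

**Definition 1.** *Let $H(x)=x^2/(2c)$ for $|x|\le c$ and $H(x)=|x|-c/2$ otherwise. Put $\psi(x)=x-H(x)$. For $a\in\mathbb R^r$, $b\ge0$, independent fair signs $\varepsilon_j$ and an independent $z\sim N(0,1)$, define*

$$W(a,b)=\sup_{t\in\mathbb R}\Big\{\sum_j\psi(\varepsilon_ja_jt)+btz-\frac{b^2t^2}{4c}\Big\},\qquad d(a)=c-\mathbb EW(a,0).$$

The function $\psi$ is nondecreasing and $2$-Lipschitz, and it equals $\log2$ on $[c,\infty)$. It dominates $\log2F$ by Lemma 2.

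**Theorem 2.** *For all $a$ and $b$, $\mathbb EW(a,b)\le c$. If $|a_1|\ge|a_2|\ge\cdots$, then for every $k$,*

$$\sum_{j>k}a_j^2\le80\cdot2^k\,d(a)\sum_{j\ge k}a_j^2.\tag{3}$$

*Proof.* We may assume $a_1\ge\dots\ge a_r>0$. Take $b>0$ first, and put

$$V_k=\sum_{j\ge k}a_j^2+\frac{b^2}2,\qquad \rho_k=\frac{a_k^2}{V_k},\qquad m_k=1+\frac{b^2}{2V_k}\in[1,2],\qquad w_k=\prod_{j<k}\Big(1-\frac{\rho_j}2\Big).$$

The sum $S_k=\sum_{j\ge k}a_j\varepsilon_j+bz$ has variance $m_kV_k$. We have $W=\Lambda^*(S_1)$, where $\Lambda^*$ is the convex conjugate of

$$\Lambda(t)=\sum_jH(a_jt)+\frac{b^2t^2}{4c}.$$

On $t\ge0$ the derivative $\Lambda'$ is piecewise linear. At $t=c/a_k$ its slope changes from $V_k/c$ to $V_{k+1}/c$, and its value is $\tau_k=a_1+\dots+a_k+V_{k+1}/a_k$. Integrating the inverse of $\Lambda'$ gives

$$\frac2cW=\frac{S_1^2}{V_1}+\sum_{k=1}^r\frac{\rho_k}{V_{k+1}}\,(|S_1|-\tau_k)_+^2.\tag{4}$$

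Write $S_1-\tau_k=S_{k+1}-X$, where $X=V_{k+1}/a_k+\sum_{j\le k}a_j(1-\varepsilon_j)$. The variable $X$ is nonnegative and independent of $S_{k+1}$. By symmetry, Lemma 1 and $m_{k+1}\le2$,

$$\mathbb E(|S_1|-\tau_k)_+^2\le m_{k+1}V_{k+1}\,\mathbb E\,e^{-X^2/(4V_{k+1})}.$$

We factor the last expectation using

$$X^2\ge\Big(\frac{V_{k+1}}{a_k}+a_k(1-\varepsilon_k)\Big)^2+\sum_{j<k}a_j^2(1-\varepsilon_j)^2.$$

An index $j<k$ contributes

$$\frac{1+e^{-a_j^2/V_{k+1}}}2\le\frac12\Big(1+\frac1{1+a_j^2/V_{j+1}}\Big)=1-\frac{\rho_j}2.$$

With $y=a_k^2/V_{k+1}$, the index $k$ contributes

$$\frac12e^{-1/(4y)}(1+e^{-1-y})\le\frac12e^{-1/(9y)}\le\frac12\Big(1-\frac{1-\rho_k}9\Big).$$

Here we used $e^{-1-y}\le e^{-2}/y$, $\frac14-e^{-2}>\frac19$ and $1-\rho_k=1/(1+y)$. Substituting in (4),

$$\frac2c\,\mathbb EW\le m_1+\frac12\sum_kw_k\rho_km_{k+1}-\frac1{18}\sum_kw_k\rho_k(1-\rho_k).$$

Since $m_k-1=(1-\rho_k)(m_{k+1}-1)$, we have

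$$\tfrac12w_k\rho_km_{k+1}=w_k(2-m_k)-w_{k+1}(2-m_{k+1}).$$

These terms telescope to $2-m_1$, because $m_{r+1}=2$. Therefore

$$\mathbb EW(a,b)\le c-\frac c{36}\sum_kw_k\rho_k(1-\rho_k).\tag{5}$$

As $W$ is nonnegative and lower semicontinuous in $b$, Fatou's lemma extends (5) to $b=0$.

Now take $b=0$, so that $\rho_r=1$. Inequality (3) says that $1-\rho_k\le80\cdot2^kd(a)$. If $\rho_k>1/2$, this follows from the $k$-th term of (5), since $w_k\ge2^{1-k}$.

Otherwise let $j+1$ be the first index after $k$ with $\rho_{j+1}>1/2$. Since $\rho_{j+1}\le\rho_j/(1-\rho_j)$, we get $\rho_j>1/3$. Hence

$$\sum_{i=k}^jw_i\rho_i(1-\rho_i)\ge w_k-w_{j+1}\ge\frac{w_k}6.$$

So $d(a)\ge c2^{-k}/108\ge 2^{-k}/80$, and (3) holds again. $\square$

**Lemma 1.** *Let $Z$ be a linear combination of independent fair signs and a standard Gaussian, with variance one. Then $\mathbb E(|Z|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$.*

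*Proof.* Szarek's inequality [18] states that $\mathbb E|\sum a_j\varepsilon_j|\ge\|a\|/\sqrt2$. By the central limit theorem it gives $\mathbb E|Z|\ge1/\sqrt2$.

- For $x\le1/\sqrt2$, the left side is at most $1-\sqrt2x+x^2\le1-x^2/2$.
- For $1/\sqrt2\le x\le1.05$, monotonicity bounds it by $1/2\le e^{-x^2/2}$.
- For $x\ge1.05$, use $y_+^2\le4e^{xy}/(ex)^2$ and $\mathbb Ee^{xZ}\le e^{x^2/2}$. These give the bound $8(ex)^{-2}e^{-x^2/2}\le e^{-x^2/2}$. $\square$

**Lemma 2.** *Both links satisfy $\log2F\le\psi$. For a fair sign $\varepsilon$, $\mathbb Ee^{\psi(\varepsilon x)/2}\le e^{-\min(x^2,1)/20}$.*

*Proof.* Put $G(x)=x-\log2F(x)$. Then $G(0)=G'(0)=0$ and $G(x)\ge x-c/2$. So $G\ge H$ on $[c,\infty)$.

For the logit, $G=\log\cosh$ is even and $G(x)/x^2$ decreases on $(0,\infty)$. For the probit, $\Phi'/\Phi$ is convex [17], so $G''$ and hence $G(x)/x^2$ decrease on $\mathbb R$. In both cases comparison with $x=c$ gives $G\ge H$ everywhere.

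The expectation equals $\cosh(x/2)e^{-H(x)/2}$. For $|x|\le c$ its logarithm is at most $x^2(\frac18-\frac1{4c})\le-x^2/20$. For $|x|\ge c$ its logarithm is at most $\log\frac58+\frac12\log2<-\frac1{20}$. $\square$

## 3 Reduction to a Gaussian problem

We keep the labels in the largest rows and columns of the fit and replace the others by Gaussian noise. Set

$$\omega=p^{-1/10},\qquad\Delta=np^{-1/25},\qquad R=\sqrt n\log^3n,\qquad\delta=p^{-2/5}\log^3n .$$

Any term $np^{-1/20}\log^Cn$ is $o(\Delta)$. An event is *overwhelming* if it fails with probability $O(n^{-A})$ for every $A$. Let $g\in\mathbb R^n$ and $h\in\mathbb R^p$ be new independent standard Gaussian vectors.

**Definition 2.** *For a pair $(u,v)$, let $I$ index the $\lceil\omega n\rceil$ largest $|u_i|$ and $J$ the $\lceil\omega p\rceil$ largest $|v_j|$, with ties broken by index. Let $u_B,v_B$ be $u,v$ with these coordinates set to zero. The pair is **tame** if $u_Bv_B^T$ has Frobenius norm at most $R$ and entries at most $\delta$ in absolute value. For $a\in\mathbb R^J$ and $a'\in\mathbb R^I$, put*

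$$\Psi(u,a)=\sum_{i\le n,\,j\in J}\psi(Y_{ij}u_ia_j),\qquad\Psi'(v,a')=\sum_{i\in I,\,j\le p}\psi(Y_{ij}a'_iv_j).$$

*The comparison objective is*

$$L^\sharp(u,v)=\Psi(u_B,v_J)+\Psi'(v_B,u_I)+\|v_B\|\langle g,u_B\rangle+\|u_B\|\langle h,v_B\rangle+u_B^T\Theta^*v_B-\tfrac12\|u_B\|^2\|v_B\|^2.$$

**Theorem 3.** *Let the penalty $\Pi\in[0,n]$ be a function of $(u,v,\eta)$, and let $M\ge0$ be deterministic. Suppose that, overwhelmingly, $L^\sharp+\Pi\le M$ for all tame pairs. Then, overwhelmingly, $L+\Pi\le M+\Delta$ for all pairs with $L\ge0$.*

*Proof.* Suppose $L(u,v)\ge0$. Lemmas 2 and 4 give

$$\sum_{i,j}\min(u_i^2v_j^2,1)\le Cn\log^5n.$$

Each of the at least $\omega^2np$ entries on $I\times J$ is as large in absolute value as any entry of $u_Bv_B^T$. So the latter entries are at most $\delta$, and the same sum bounds their squared Frobenius norm. Thus the pair is tame.

The corner $I\times J$ contributes at most $o(\Delta)$ to $L$, by Lemma 4. The two strips contribute at most $\Psi+\Psi'$. On the remaining block, put $X=Y-\mathbb E[Y\mid\xi,\eta]$ and use

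$$\log2F(x)=x-x^2/2+O(|x|^3),\qquad 2F(x)-1=x+O(|x|^3).$$

These expansions cost $O(\delta R^2+np^{-1}\log^Cn)=o(\Delta)$. Hence

$$L\le\Psi+\Psi'+u_B^T(X+\Theta^*)v_B-\tfrac12\|u_B\|^2\|v_B\|^2+o(\Delta).\tag{6}$$

Fix $I,J$, and condition on $\xi$, $\eta$ and the labels outside $I^c\times J^c$. Add $\Pi$ to the right side of (6) and take the supremum over tame pairs with these $I,J$. By Lemma 6, this supremum is within $\Delta/2$ of its expectation with $X$ replaced by a standard Gaussian matrix $G$. The failure probability allows a union bound over the $n^{C\omega n}$ choices of $I,J$.

Next we use Gordon's comparison [9]. For an independent $g_0\sim N(0,1)$, consider the processes

$$u^TGv+\|u\|\|v\|g_0\qquad\text{and}\qquad\|v\|\langle g,u\rangle+\|u\|\langle h,v\rangle.$$

They have equal variances. The covariance of the first exceeds that of the second by

$$(\|u\|\|u'\|-\langle u,u'\rangle)(\|v\|\|v'\|-\langle v,v'\rangle)\ge0.$$

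By Jensen's inequality in $g_0$ and the Sudakov–Fernique inequality, the expected supremum is at most $\mathbb E_{g,h}\sup(L^\sharp+\Pi)$.

By Markov's inequality, it is overwhelming that the hypothesis fails with conditional probability at most $n^{-20}$ given $(Y,\xi,\eta)$. When it fails, the supremum is still at most $n^3(1+\|g\|+\|h\|)$. So the last expectation is at most $M+1$, for all $I,J$ at once. $\square$

Two of the lemmas below use a change of measure. Let $\mathcal G$ be the overwhelming event that all coordinates of $\xi,\eta,g,h$ are at most $\log n$ in absolute value. Let $P_0$ be the law under which the labels are fair signs independent of these vectors.

The likelihood ratio of one label has second moment at most $1+(\theta_{ij}^*)^2$ under $P_0$. So if $\mathcal A\subset\mathcal G$ depends on $Y$ only through a block $I\times J$, Cauchy–Schwarz gives

$$P(\mathcal A)\le P_0(\mathcal A)^{1/2}\exp\big(C|I||J|\,p^{-1}\log^4n\big).\tag{7}$$

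**Lemma 3.** *Let $[x]$ be $x$ clipped to $[-n^2,n^2]$ and rounded toward zero to a multiple of $n^{-4}$, coordinatewise. For $w\in\mathbb R^m$ with $m\le Cn$, put $\mathcal V(w)=\{[tw]:t\in\mathbb R\}$. Then $|\mathcal V(w)|\le n^C$, and there are at most $n^{Cm}$ different sets $\mathcal V(w)$.*

*Proof.* For $t>0$, the vector $[tw]$ changes only at the times $x/|w_j|$, where $x$ is a positive grid point. There are at most $mn^6$ such times, which gives the first claim.

The set $\mathcal V(w)$ is determined by the signs of the $w_j$ and the weak ordering of these times. In the variables $\log|w_j|$, this ordering is determined by a face of an arrangement of $N\le(mn^6)^2$ hyperplanes. There are at most $(2N+1)^m$ faces. $\square$

**Lemma 4.** *Overwhelmingly, all nonempty sets $I,J$ and all $u,v$ satisfy*

$$\sum_{I\times J}\Big(\psi(Y_{ij}u_iv_j)+\tfrac1{10}\min(u_i^2v_j^2,1)\Big)\le(|I|+|J|)\log^5n.$$

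*Proof.* Replacing $uv^T$ by $[uv^T]$ lowers the sum by at most $1$. Each row of the rounded block lies in $\mathcal V(v_J)$, so there are at most $n^{C(|I|+|J|)}$ rounded blocks. For each one, Lemma 2 shows that the sum exceeds $x$ with $P_0$-probability at most $e^{-x/2}$. Apply (7), and take a union bound over the rounded blocks and over $I,J$. $\square$

**Lemma 5.** *Overwhelmingly, for all $J$ of size $\lceil\omega p\rceil$, all $a\in\mathbb R^J$ and all $u\in\mathbb R^n$,*

$$\Psi(u,a)\le n(c-d(a))+\Delta,\qquad\Psi(u,a)+c\,\frac{\langle g,u\rangle^2+\langle\xi,u\rangle^2}{\|u\|^2}\le cn+\Delta.\tag{8}$$

*The fraction is read as zero if $u=0$. For all $I$ of size $\lceil\omega n\rceil$, the same bounds hold for $\Psi'$ with $(p,h,\eta)$ in place of $(n,g,\xi)$ and the same $\Delta$.*

*Proof.* Fix $J$. For $w=(a,b_1,b_2)$, put

$$f_i(w)=\sum_{j\in J}\psi(Y_{ij}a_j)+b_1g_i+b_2\xi_i-\frac{b_1^2+b_2^2}{4c},\qquad W_i(w)=\sup_tf_i(tw).$$

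Under $P_0$, the $W_i(w)$ are independent copies of $W(a,(b_1^2+b_2^2)^{1/2})$.

They have exponential tails. Indeed, Lemma 2, Jensen's inequality and $2c<3$ give $\mathbb E_0e^{f_i(tw)/3}\le1$ for each $t$. Also $f_i(tw)=tS-\Lambda(t)$ for a single random variable $S$. So the events $\{f_i(tw)>x\}$ are nested as $t$ ranges over either half-line, and $P_0(W_i>x)\le2e^{-x/3}$. Bernstein's inequality now gives

$$P_0\Big(\sum_iW_i(w)>n\,\mathbb E_0W_1(w)+\Delta/2\Big)\le e^{-c_0\Delta^2/n}.\tag{9}$$

We make this uniform in $w$. On $\mathcal G$, if $f_i(x)\ge0$, the only coordinates of $x$ that can be clipped are those at which $\psi$ is already constant. So $[x']=[x]$ implies $f_i(x')\ge f_i(x)-1/n$. Hence $|W_i(w)-W_i(w')|\le1/n$ whenever $\mathcal V(w)=\mathcal V(w')$. When $b_1=b_2=0$ this does not require $\mathcal G$, so the expectations are equally close.

Apply (9) to one representative of each class in Lemma 3, and then apply (7). The union bound over classes and over $J$ succeeds because $\Delta^2/n\gg\omega n\log^4n$.

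Finally use $\sum_if_i(u_iw)\le\sum_iW_i(w)$. Taking $b_1=b_2=0$ gives the first bound. Theorem 2 and maximization over $(b_1,b_2)$ give the second. For $\Psi'$ there are $p\le n/\gamma$ summands and $n^{C\omega n}$ classes, so the same estimates apply. $\square$

**Lemma 6.** *Fix $\xi,\eta$ with coordinates at most $\log n$ in absolute value, and let $X$ be the centered labels on a fixed block. Let $\mathcal T$ be a nonempty set of matrices on that block with rank at most one, Frobenius norm at most $R$, and entries at most $\delta$ in absolute value. For $f:\mathcal T\to\mathbb R$ bounded above, put*

$$T(X)=\sup_{\Theta\in\mathcal T}\{\langle X,\Theta\rangle+f(\Theta)\}.$$

*If $G$ is standard Gaussian, then $|T(X)-\mathbb ET(G)|\le\Delta/2$ with probability at least $1-e^{-\omega n\log^2n}$.*

*Proof.* Divide $\mathcal T$ into $n^{Cn}$ cells of Frobenius diameter at most $1/n$. Keep one point in each cell at which $f$ is within $1$ of its supremum on the cell. This changes $\mathbb ET(X)$ and $\mathbb ET(G)$ by $O(1)$.

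Next replace the maximum by $B^{-1}\log\sum e^{B(\cdot)}$ with $B=p^{1/20}$. This costs $Cn\log n/B=o(\Delta)$. The second and third derivatives of the new function in one entry are $O(B\delta^2)$ and $O(B^2\delta^3)$. The entries of $X$ are centered and bounded, with variances $1-O(p^{-1}\log^4n)$. Replacing them by Gaussians one at a time therefore changes the expectation by at most

$$Cnp\,\big(B\delta^2p^{-1}\log^4n+B^2\delta^3\big)=o(\Delta).$$

Finally, $T$ is a convex $R$-Lipschitz function of independent bounded variables. Talagrand's inequality [19] gives $P(|T(X)-\mathbb ET(X)|>t)\le Ce^{-t^2/(CR^2)}$. Take $t=\Delta/4$. $\square$

## 4 Proof of the threshold

*Proof of Theorem 1.* By convexity of $x+np/x$, the hypothesis of (b) gives $s^2/2\le(c-c_1)(n+p)$. The hypothesis of (c) gives $s^2/2\ge(c+c_1)(n+p)$. Also $np/\lambda_c^2\le\sqrt{np}\le(n+p)/2$, so (1) implies

$$\lambda_c^2\ge1.27(n+p).\tag{10}$$

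We bound $L^\sharp$ on the overwhelming event on which Lemma 5 holds together with these standard estimates:

- $\|Y\|_{op}\le C\sqrt n$ and $\|\eta\|^2\ge(1-p^{-1/3})p$.
- The two-column matrices $(g,\xi)/\sqrt n$ and $(h,\eta)/\sqrt p$ have operator norm at most $1+p^{-1/3}$.
- $\sum g_i^4\le4n$ and $\sum\xi_i^4\le4n$.

For a pair $(u,v)$, put

$$x=\frac{(\langle g,u_B\rangle,\langle\xi,u_B\rangle)}{\sqrt n\,\|u_B\|},\qquad y=\frac{(\langle h,v_B\rangle,\langle\eta,v_B\rangle)}{\sqrt p\,\|v_B\|},$$

with $0/0=0$. Write

$$\alpha=\|x\|^2,\qquad\beta=\|y\|^2,\qquad N=\|u_B\|\|v_B\|,\qquad Z=\sqrt n\,x_1+\sqrt p\,y_1+\lambda x_2y_2.$$

Then

$$L^\sharp=\Psi+\Psi'+\tfrac12Z^2-\tfrac12(N-Z)^2,\qquad\Psi+cn\alpha\le cn+\Delta,\qquad\Psi'+cp\beta\le cp+\Delta.\tag{11}$$

Dividing $x,y$ by $1+p^{-1/3}$ puts them in the unit disc. So Lemma 7 applies to $Z$ with an error $o(\Delta)$.

**Part (a).** By (11) and Lemma 7 with $c'=c$,

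$$L^\sharp\le c(n+p)+\alpha\beta\,\big(s^2/2-c(n+p)\big)_+-\tfrac12(N-Z)^2+3\Delta.\tag{12}$$

Theorem 3 with $\Pi=0$ gives the upper bound. Lemma 8 gives the lower bound.

**Part (b), concentration on one coordinate.** Choose a constant $c'\in[1,c)$ with $s^2/2\le c'(n+p)$. By Lemma 7, $Z^2/2\le c'(n\alpha+p\beta)+o(\Delta)$. Insert the bounds on $\alpha$ and $\beta$ from (11). For $D=c(n+p)+4\Delta-L^\sharp$, this gives

$$D\ge c_2(cn+\Delta-\Psi)+\tfrac12(N-Z)^2\ge c_2\,n\,d(v_J),\tag{13}$$

where $c_2=1-c'/c$ and the last step is (8).

We claim that $1-\|v\|_\infty^2/\|v\|^2\le CD/n$ as well. It suffices to consider $D\le c_3n$ for a small $c_3$. Then (13) gives $N\le C\sqrt n$ and $\Psi\ge n$.

Let $\tilde v$ be $v_J$ with its largest coordinate removed. Use $\psi\le\log2$ on that column and $\psi(t)\le t$ on the others. We obtain

$$n\le\Psi\le n\log2+\|Y\|_{op}\|u_B\|\|\tilde v\|.$$

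So $\|u_B\|\|\tilde v\|\ge c_4\sqrt n$, and hence $\|v_B\|\le C\|\tilde v\|$. By (3) with $k=1$,

$$\|v\|^2-\|v\|_\infty^2=\|\tilde v\|^2+\|v_B\|^2\le Cd(v_J)\|v\|^2.$$

This proves the claim.

Apply Theorem 3 with $\Pi=c_5n\big(d(v_J)+1-\|v\|_\infty^2/\|v\|^2\big)$ for a small $c_5$, and with $\Pi=0$ at $v=0$. Lemma 8 gives $L^*\ge c(n+p)-\Delta$. Therefore

$$d(v_J)+1-\frac{\|v\|_\infty^2}{\|v\|^2}\le C\,\frac{L^*-L(u,v)}n+Cp^{-1/25}.\tag{14}$$

Pairs with $L<0$ satisfy this after enlarging $C$. This proves (2). The statement on the cosine follows because $\|\eta\|_\infty/\|\eta\|\to0$.

**Part (b), non-existence.** Suppose $(u,v)$ attains $L^*$. Relabel the columns so that $|v_1|\ge|v_2|\ge\cdots$. By (14), $d(v_J)\le Cp^{-1/25}$. Applying (3) for $k=1,\dots,100$ gives

$$|v_2|\le Cp^{-1/50}|v_1|,\qquad|v_{101}|\le Cp^{-2}|v_1|.$$

So $\sum_{j\ge2}|v_j|<|v_1|$ for large $n$.

The likelihood is concave in $u_i$. Its derivative at $u_i=0$ is $\sum_jY_{ij}v_j$, which has the sign of $Y_{i1}v_1$. Hence $Y_{i1}u_iv_1>0$ for every $i$. Doubling $v_1$ then strictly increases $L$, a contradiction.

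**Part (c), the angle.** Consider any sequence of realizations in our event, and of pairs, with $L^\sharp\ge s^2/2-o(n)$. Every inequality leading to (12) must be tight up to $o(n)$. Thus

$$\alpha,\beta\to1,\qquad\Psi,\Psi'=o(n),\qquad Z^2=s^2+o(n),\qquad N=s+o(\sqrt n).$$

The Cauchy–Schwarz step (15) is then asymptotically an equality. Comparing the middle coordinates of its two normalized vectors gives

$$\frac{\lambda^2y_1^2}{n+\lambda^2}=\frac p{\lambda^2+p}+o(1).$$

By (10) and $\beta\to1$, this means $y_2^2=q+o(1)$. So $\cos^2(v_B,\eta)=q+o(1)$.

It remains to show that $\|v_J\|=o(\|v_B\|)$. Since $\alpha\to1$, (8) gives $\Psi(u_B,v_J/2)\le o(n)$. Also $2\psi(t/2)-\psi(t)\ge\min(t^2,1)/(4c)$. Therefore

$$\sum_{i\notin I}\min(u_i^2\|v_J\|^2,1)\le4c\,\big(2\Psi(u_B,v_J/2)-\Psi(u_B,v_J)\big)\le o(n).$$

One of $z=g$ and $z=\xi$ satisfies $|\langle z,u_B\rangle|\ge\sqrt n\|u_B\|/2$. Let $I_0$ be the set of $i\notin I$ with $|u_i|\ge\|u_B\|/(8\sqrt n)$. The coordinates outside $I_0$ contribute at most $\sqrt n\|u_B\|/4$ to this inner product. So $\sum_{I_0}z_i^2\ge n/16$, and the fourth-moment bound gives $|I_0|\ge n/1024$.

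It follows that $\|u_B\|\|v_J\|=o(\sqrt n)=o(N)$. Hence $\cos^2(v,\eta)=q+o(1)$.

Consequently, for each $\zeta$ there is a small $c_0>0$ such that the penalty

$$\Pi=2c_0n\,\mathbf 1\{|\cos^2(v,\eta)-q|>\zeta\}$$

satisfies $L^\sharp+\Pi\le s^2/2+4\Delta$ for large $n$. Theorem 3 and Lemma 8 give the assertion on near-maximizers.

**Part (c), existence.** Transposing if necessary, assume $p\le n$. Then (10) gives $q>0.6$.

If $L^*$ is not attained, there is a maximizing sequence with $\|u\|\|v\|\to\infty$. Pass to a subsequence along which the directions converge to unit vectors $\bar u,\bar v$. We must have $Y_{ij}\bar u_i\bar v_j\ge0$ for all $i,j$, since otherwise $L\to-\infty$. So the signs of $\bar v$ agree weakly with one row of $Y$, or with its negative.

Hoeffding's inequality shows that, with probability tending to one and uniformly in $i$,

$$\sum_{j:\,Y_{ij}\eta_j>0}\eta_j^2=\big(\tfrac12+o(1)\big)\|\eta\|^2.$$

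Splitting $\langle\bar v,\eta\rangle$ into its positive and negative terms gives $\cos^2(\bar v,\eta)\le\frac12+o(1)$. This contradicts the angle statement with $\zeta=0.05$. $\square$

**Lemma 7.** *If $\alpha,\beta\le1$ and $c'\ge1$, then*

$$Z^2/2\le c'(n\alpha+p\beta)+\alpha\beta\,\big(s^2/2-c'(n+p)\big)_+.$$

*Proof.* The case $\alpha\beta=0$ is immediate. For $\lambda>0$, Cauchy–Schwarz gives

$$Z^2=\big\langle(\sqrt n,\lambda y_1,\lambda y_2),\,(x_1,\sqrt p/\lambda,x_2)\big\rangle^2\le n\alpha+p\beta+\lambda^2\alpha\beta+\frac{np}{\lambda^2}.\tag{15}$$

Suppose $\lambda^4\alpha\beta\le np$. Replace all coordinates by their absolute values and increase $\lambda$ until equality holds. Then (15) gives $Z^2\le(\sqrt{n\alpha}+\sqrt{p\beta})^2\le2(n\alpha+p\beta)$, which suffices.

Otherwise put $P=n/\beta$ and $Q=p/\alpha$, so that $PQ<\lambda^4$. By (15),

$$Z^2-2c'(n\alpha+p\beta)\le\alpha\beta\,\Gamma(P,Q),\qquad\Gamma(P,Q)=\lambda^2+\frac{PQ}{\lambda^2}-(2c'-1)(P+Q).$$

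If $P$ or $Q$ exceeds $\lambda^2$, then $\Gamma\le(\lambda^2-P)(\lambda^2-Q)/\lambda^2\le0$. If neither does, we use that $\Gamma$ is nonincreasing in each variable on $[0,\lambda^2]^2$. This gives $\Gamma(P,Q)\le\Gamma(n,p)=s^2-2c'(n+p)$. $\square$

**Lemma 8.** *Overwhelmingly, $L^*\ge c(n+p)-\Delta$. If $\lambda\ge\lambda_c$, then also $L^*\ge s^2/2-o_P(n)$.*

*Proof.* Let $K=\lfloor\frac14\log_2p\rfloor$, and call the first $K$ columns special. Overwhelmingly, at least $K$ rows equal $+1$ on all of them. Call the first $K$ such rows special.

For any other row $i$, let $r_i\in[1,K]$ be the length of its initial run of equal labels on the special columns, and let $\sigma_i$ be the sign of that run. For any other column $j$, define $r'_j$ and $\sigma'_j$ in the same way using the special rows. Set

$$u=M^{2K+2-k}\ \text{ on the $k$-th special row},\qquad u_i=\sigma_iM^{r_i+1/2}\ \text{ otherwise},$$

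$$v=M^{-k}\ \text{ on the $k$-th special column},\qquad v_j=\sigma'_jM^{r'_j-2K-3/2}\ \text{ otherwise}.$$

Let $M\to\infty$. Then $Y_{ij}u_iv_j\to+\infty$ on the special corner and on the runs, and $u_iv_j\to0$ everywhere else. Hence $L^*\ge(\sum r_i+\sum r'_j)\log2$.

Given $\xi,\eta$ as in $\mathcal G$, a run on $K$ prescribed labels has mean length $2-2^{1-K}+O(K^2p^{-1/2}\log^2n)$. The choice of special rows does not involve the other columns, and omitting these rows costs at most $K^2$. Hoeffding's inequality gives the first claim.

For the second claim, use Lemma 6 on the whole matrix, with the largest allowed $\mathcal T$ and $f(\Theta)=\langle\Theta^*,\Theta\rangle-\|\Theta\|_F^2/2$. The expansions used for (6) give $L^*\ge T(X)-o(\Delta)$.

The law of $\Theta^*+G$ is invariant under left and right rotations. So its top singular vectors are uniform on their spheres, and its best rank-one approximation lies in $\mathcal T$ with probability tending to one. On that event $T(G)=\|\Theta^*+G\|_{op}^2/2$.

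Pass to a subsequence along which $p/n$ and $\lambda^2/n$ converge. If the limit of $p/n$ is positive, then $\|\Theta^*+G\|_{op}=s+o_P(\sqrt n)$ by [2]. If it is zero, testing on $\eta/\|\eta\|$ gives

$$\|\Theta^*+G\|_{op}^2\ge n+\lambda^2-o_P(n)=s^2-o_P(n).$$

Since $T(G)\ge0$, its conditional mean given $\xi,\eta$ is at least $s^2/2-o_P(n)$. $\square$

## 5 Comparison with SVD, bounded parameters and tensors

We first check that the SVD of the labels succeeds in the ranges described after Theorem 1.

**Corollary 1.** *Let $\hat v$ be the top right singular vector of $Y$. Suppose either that $p\asymp n$ and $\lambda^4\ge(1+\gamma)np$, or that $\lambda^4/(np)\to\infty$. Then $\cos^2(\hat v,\eta)=q+o_P(1)$, where $q$ is bounded away from zero in the first case and tends to one in the second. If also $\lambda\le(1-\gamma)\lambda_c$, every $o(n)$-maximizer of $L$ has squared cosine tending to zero.*

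*Proof.* For the first case, couple $Y$ monotonically with a matrix $Y^0$ of fair signs independent of $\Theta^*$. Given $\xi,\eta$, the entries of $Y-Y^0$ are independent and bounded, with variances $O(p^{-1/2}\log^2n)$. The matrix Bernstein inequality gives $\|Y-Y^0-\Theta^*\|_{op}=o_P(\sqrt n)$.

By [2], applied along convergent subsequences, the top singular value of $Y^0+\Theta^*$ is separated from the rest at scale $\sqrt n$. Its right singular vector has squared cosine $q+o_P(1)$. The perturbation does not change this limit.

In the second case $p=o(n)$. Given $\eta$, the rows of $Y$ are independent and identically distributed, with bounded sub-Gaussian norm. Since $2F(t)-1=t(1+O(t^2))$,

$$\mathbb E[Y^TY\mid\eta]=nI+\lambda^2\eta\eta^T/p+o_P(\lambda^2)$$

in operator norm. The sub-Gaussian covariance bound [20] shows that $Y^TY$ differs from this mean by $O_P(\sqrt{np})=o_P(\lambda^2)$. The Davis–Kahan theorem gives consistency.

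The last sentence is Theorem 1(b). $\square$

The code in [12] offers an entrywise bound on the fitted parameter. For tall matrices, a large bound does not help, although the truth lies well inside it.

**Corollary 2.** *Suppose $p=o(n)$ and $\lambda\le(1-\gamma)\lambda_c$. For each $\zeta>0$ there is a constant $A_0$ with the following property. If $A\ge A_0$, then with probability tending to one, every maximizer of $L$ subject to $\max|u_iv_j|\le A$ has $\cos^2(v,\eta)\le\zeta$.*

*Proof.* Use only the row runs in Lemma 8. That is, take $v_k=M^{-k}$ for $k\le K$, $v_k=0$ otherwise, and $u_i=\sigma_iM^{r_i+1/2}$ for all $i$.

For any $\zeta'>0$, sufficiently large constants $K$ and $M$ give $L\ge(c-\zeta')n$ with probability tending to one. All entries are at most $A_0=M^K$. Since $L^*=cn+o_P(n)$, inequality (2) gives the result when $\zeta'$ is small. $\square$

The threshold also applies to tensors with one long mode.

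**Corollary 3.** *Fix $k$, and consider $n\times p_1\times\dots\times p_k$ tensors with $p=\prod p_j\in[n^\gamma,n^{9/10}]$. Let $\xi$ be standard Gaussian. Let $\eta=\eta_1\otimes\dots\otimes\eta_k$ be deterministic, with $\|\eta\|^2=p$ and $\|\eta\|_\infty\le\log n$. For the likelihood over rank-one tensors, Theorem 1(a) holds, inequality (2) holds when $\lambda\le(1-\gamma)\lambda_c$, and Theorem 1(c) holds.*

*Proof.* Unfold along the first mode. Apart from the norm bounds now assumed, the upper bounds used the law of $\eta$ only in the inequality for $\Psi'$ in (11). That inequality now follows from Lemma 4, because $(|I|+p)\log^5n=o(\Delta)$.

Both lower bounds are reached by rank-one tensors. For the first, use the row runs of Lemma 8 on $K$ columns lying in a single fiber. This loses only $O(p)=o(\Delta)$.

For the second, take $v=\eta$ and $u=Y\eta/p$. The entries of $uv^T$ are $O(p^{-1/2}\log^2n)$, so

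$$L=\frac{\|Y\eta\|^2}{2p}+o_P(n)=\frac{n+\lambda^2}2+o_P(n).$$

The set of tensors of rank at most one is closed, so the existence argument is unchanged. $\square$

## 6 Some questions and comments

1. **Convergence.** In our model with $\lambda\le(1-\gamma)\lambda_c$, no algorithm can converge to a global maximizer, because with high probability there is none. The natural target is a local maximum near the SVD. We have not proved that block-wise updates started from the SVD converge to one.

2. **Scope.** We treat two levels, a known cut-off at zero and rank one. The three-level cubical tensors simulated in [12] are not covered. Gaussianity of $\xi$ is used in Lemma 5, and we do not claim the same threshold for other factor distributions.

3. **Borrowed tools.** Formula (4) is a form of the $\ell_1$–$\ell_2$ splitting of Rademacher sums [15]. Lemma 4 follows the likelihood ratio bounds of [21], and Lemma 6 is the Lindeberg argument of [5]. Worst-case likelihood ratios over logistic designs are studied up to constants in [4]. Theorem 2 supplies the exact constant for the null mean with one parameter, along with the Gaussian extension and the stability bound that the threshold requires.

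## References

[1] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.

[2] F. Benaych-Georges, R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.*, 2012.

[3] E. Candès, P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*, 2020.

[4] H. Chardon, R. Pathak, N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

[5] S. Chatterjee. A simple invariance theorem. Preprint, 2005.

[6] Y. Chen, X. Li, S. Zhang. Joint maximum likelihood estimation for high-dimensional exploratory item factor analysis. *Psychometrika*, 2019.

[7] M. Davenport, Y. Plan, E. van den Berg, M. Wootters. 1-bit matrix completion. *Inf. Inference*, 2014.

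[8] J. de Leeuw. Principal component analysis of binary data by iterated singular value decomposition. *Comput. Statist. Data Anal.*, 2006.

[9] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[10] C. Grant, A. Jagannath, J. Ko. Pseudo-maximum likelihood theory for high-dimensional rank one inference. Preprint, 2025.

[11] S. Haberman. Maximum likelihood estimates in exponential response models. *Ann. Statist.*, 1977.

[12] C. Lee. Modified proof, new algorithm simulation and ordinal tensor simulation. Research note.

[13] C. Lee, M. Wang. Tensor denoising and completion based on ordinal observations. *ICML*, 2020.

[14] T. Lesieur, F. Krzakala, L. Zdeborová. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. *Allerton*, 2015.

[15] S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 1990.

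[16] J. Neyman, E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

[17] M. Sampford. Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.*, 1953.

[18] S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.

[19] M. Talagrand. A new look at independence. *Ann. Probab.*, 1996.

[20] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 2012.

[21] W. H. Wong, X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 1995.
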